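# A Short Proof of the Leave-One-Out Bound for the Crammer-Singer Multiclass Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao and Yang bounded the leave-one-out (LOO) error of the Crammer-Singer multiclass support vector machine by a quantity computed from one training run. We give a short proof that uses only the first-order optimality condition and the Cauchy-Schwarz inequality. It passes through a bound that is simpler to state, never larger and sometimes strictly smaller. One sum in the published statement must run over all support vectors, rather than the margin support vectors alone. A three-point example shows that the statement is false without this correction.

**Keywords** Support vector machine; Leave-one-out error bound; Crammer-Singer multiclass SVM; Stability

## 1 Introduction

The accuracy of a support vector machine (SVM) depends on its kernel and its penalty parameter. The leave-one-out (LOO) error is a natural guide for choosing them, but evaluating it takes one training run per sample. This motivates upper bounds that need only the machine trained on the full sample.

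For two classes, such bounds were given by Jaakkola and Haussler [4], Joachims [5], and Vapnik and Chapelle [10]. Zhao and Yang [12, Theorem 2] obtained one for the Crammer-Singer multiclass SVM [2], and Dhar, Cherkassky and Shah [3] later gave a different bound based on the span. The only proof of the Zhao-Yang bound known to us is the original one. Following Joachims, it converts the solution of each of two dual problems into a feasible point of the other, expands both objective values, and compares them. Non-support vectors need a separate argument. Raginsky and Recht [9] recently used a similar comparison of objective values for the binary hard margin SVM.

In this paper we compare class scores instead. Deleting a sample moves its score vector by at most the norm of its multiplier vector times its diagonal kernel value. A sample with a large enough margin is therefore still classified correctly, and the Zhao-Yang bound is a weakening of this fact. No objective value is computed, and one estimate covers all samples.

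The idea behind this estimate is not new. Lemma 1 is a vector-valued form of Zhang's stability estimate [11]; see also Bousquet and Elisseeff [1] and, for several classes, Johnson and Zhang [6]. Its proof adds two optimality conditions, which is the classical argument for the nonexpansiveness of proximal maps [7]. Okumura, Suzuki and Takeuchi [8] also decide LOO outcomes by enclosing the retrained score, for two classes and differentiable losses. Our contribution is the short derivation of the Zhao-Yang bound along these lines, together with its correction and sharpening. None of the cited results is assumed in the proofs.

Section 2 recalls the machine and its optimality condition. Section 3 proves the bound. Section 4 gives two exact examples, and Section 5 concludes.

## 2 Crammer-Singer multiclass SVM

Let $k\ge 2$ and $C>0$, and let the training set be

$$T=\{(x_1,y_1),\dots,(x_l,y_l)\},\qquad y_i\in\{1,\dots,k\}. \tag{1}$$

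Let $K(x,x')=(\Phi(x)\cdot\Phi(x'))$, where $\Phi$ maps into a real Hilbert space, and write $K_{ij}=K(x_i,x_j)$. Norms on $R^k$ are Euclidean, and superscripts on vectors denote components. The machine assigns to $x$ a class with the largest component in the score vector

$$F(x)=\sum_{i=1}^l\alpha_iK(x_i,x)\in R^k. \tag{2}$$

Here $\alpha=(\alpha_1,\dots,\alpha_l)$ is any solution of the dual problem

$$\max_{\alpha_1\in A_1,\dots,\alpha_l\in A_l}\ W(\alpha)=-\frac12\sum_{i,j}K_{ij}\alpha_i^{\mathrm T}\alpha_j-\sum_i\alpha_i^{\mathrm T}e_i, \tag{3}$$

where $e_i^r=1-\delta_{y_i,r}$ and $A_i$ is the compact convex set

$$A_i=\Big\{b\in R^k \;\Big|\; \sum_r b^r=0,\ \ b^{y_i}\le C,\ \ b^r\le0\text{ for }r\ne y_i\Big\}. \tag{4}$$

Put $a_i=\alpha_i^{y_i}$. Directly from (4),

$$0\le a_i\le C,\qquad \alpha_i^{\mathrm T}e_i=-a_i,\qquad a_i=0\iff\alpha_i=0. \tag{5}$$

The gradient of $W$ with respect to $\alpha_i$ is $-(F(x_i)+e_i)$. Moving $\alpha_i$ toward another point of $A_i$ cannot increase $W$, so

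$$(\alpha_i-b)^{\mathrm T}(F(x_i)+e_i)\le0\qquad\text{for all }b\in A_i. \tag{6}$$

This is the only consequence of optimality that the proof uses.

## 3 Derivation of the LOO error bound

Let $F_t$ be the score function obtained by training on $T^t=T\setminus\{(x_t,y_t)\}$ with the same $C$. Let $S_t$ be the set of the $k-1$ vectors in $R^k$ with $1$ in position $y_t$, $-1$ in one other position, and $0$ elsewhere. The margin of sample $t$ under the full machine is $\rho_t=\min_{s\in S_t}s^{\mathrm T}F(x_t)$.

**Definition 1. (LOO error)** As in the proof in [12], an error occurs at $t$ when $F_t(x_t)$ ranks some wrong class strictly above $y_t$. Thus

$$R_{\mathrm{LOO}}(T)=\frac1l\,\big|\{t\mid s^{\mathrm T}F_t(x_t)<0\text{ for some }s\in S_t\}\big|. \tag{7}$$

Ties are treated in Remark 2.

**Definition 2. (Support vector)** The index sets of the margin and non-margin support vectors are $SV=\{i\mid 0<a_i<C\}$ and $SV^C=\{i\mid a_i=C\}$, respectively.

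For $a_t>0$, the test quantity of Zhao and Yang, with its range of summation corrected (see Remark 1), is

$$Q_t=\frac1{a_t}\Big(\frac12\|\alpha_t\|^2K_{tt}+\sum_{i\in(SV\cup SV^C)\setminus\{t\}}\alpha_t^{\mathrm T}\alpha_iK_{ti}\Big)-\frac12a_t\,s^{\mathrm T}s\,K_{tt},\qquad s\in S_t. \tag{8}$$

Since $s^{\mathrm T}s=2$, it does not depend on $s$. By (2),

$$a_tQ_t=\alpha_t^{\mathrm T}F(x_t)-K_{tt}\Big(a_t^2+\frac12\|\alpha_t\|^2\Big). \tag{9}$$

**Lemma 1.** *For every $t$,*

$$\|F(x_t)-F_t(x_t)\|\le K_{tt}\|\alpha_t\|. \tag{10}$$

**Proof:** Let $\tilde\alpha_i$, $i\ne t$, be the multipliers of $F_t$. Put $\tilde\alpha_t=0$ and $D=F-F_t$. For $i\ne t$, add (6) for $T$ with $b=\tilde\alpha_i$ to (6) for $T^t$ with $b=\alpha_i$. This gives

$$(\alpha_i-\tilde\alpha_i)^{\mathrm T}D(x_i)\le0. \tag{11}$$

We have $D^r(x)=(d_r\cdot\Phi(x))$, where $d_r=\sum_i(\alpha_i^r-\tilde\alpha_i^r)\Phi(x_i)$. By Cauchy-Schwarz and (11),

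$$\|D(x_t)\|^2\le K_{tt}\sum_r\|d_r\|^2=K_{tt}\sum_i(\alpha_i-\tilde\alpha_i)^{\mathrm T}D(x_i)\le K_{tt}\,\alpha_t^{\mathrm T}D(x_t)\le K_{tt}\|\alpha_t\|\,\|D(x_t)\|,$$

and (10) follows. □

**Theorem 2.** *Let $E=\{t\mid\rho_t<\sqrt2\,K_{tt}\|\alpha_t\|\}$. Then*

$$R_{\mathrm{LOO}}(T)\ \le\ \frac{|E|}{l}\ \le\ \frac1l\Big(\big|\{t\in SV\mid Q_t<0\}\big|+|SV^C|\Big). \tag{12}$$

The right-hand side is the Zhao-Yang bound.

**Proof:** If $s^{\mathrm T}F_t(x_t)<0$ for some $s\in S_t$, then Lemma 1 gives

$$\rho_t<s^{\mathrm T}(F(x_t)-F_t(x_t))\le\sqrt2\,K_{tt}\|\alpha_t\|.$$

This proves the first inequality.

Now let $t\in E$, and let $s\in S_t$ attain $\rho_t$. For $0\le c\le C$, condition (6) with $b=cs\in A_t$ reads

$$\alpha_t^{\mathrm T}F(x_t)-a_t\le c\,(\rho_t-1).$$

If $\alpha_t=0$, the choice $c=C$ gives $\rho_t\ge1$, contrary to $t\in E$. Hence $a_t>0$, and the choice $c=a_t$ gives

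$$\alpha_t^{\mathrm T}F(x_t)\le a_t\rho_t<\sqrt2\,K_{tt}\,a_t\|\alpha_t\|\le K_{tt}\Big(a_t^2+\frac12\|\alpha_t\|^2\Big),$$

where the last step is $(a_t-\|\alpha_t\|/\sqrt2)^2\ge0$. By (9), $Q_t<0$. So every $t\in E$ lies in $SV\cup SV^C$ and has $Q_t<0$, which proves the second inequality. □

**Remark 1. (The printed statement)** In [12, Eq. (30)], the sum in (8) is printed over $SV\setminus\{t\}$ only. The restriction comes from the expansions [12, Eqs. (21), (26)], which omit the cross terms with non-margin support vectors. Once those terms are restored, the argument of [12] yields exactly the right-hand side of (12).

Example 1 shows that the printed form is false in general. It does follow from Theorem 2 whenever $\sum_{i\in SV^C}\alpha_t^{\mathrm T}\alpha_iK_{ti}\ge0$ for all $t\in SV$, because the printed quantity is then at most $Q_t$. This includes the case $SV^C=\emptyset$.

**Remark 2. (Ties)** To count every tie as an error, replace $<$ by $\le$ in (7), in the definition of $E$, and in the test $Q_t<0$. The same proof applies. This version holds under any rule for breaking ties.

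**Remark 3. (Two classes)** For $k=2$, the set $S_t$ has one element $s$, and $\alpha_t=a_ts$. The condition $t\in E$ becomes $\sum_{i\ne t}s^{\mathrm T}\alpha_iK_{ti}<0$, which is the test of Jaakkola and Haussler [4].

## 4 Numerical Examples

Both examples use exact arithmetic, and neither is needed for the proof. Since $W$ is concave, condition (6) for all $i$ is also sufficient for optimality.

**Example 1. (The correction is necessary)** Take $k=2$, $C=1$, the linear kernel, and

$$x_1=(1,0),\quad x_2=(2,1),\quad x_3=(2,-1),\qquad (y_1,y_2,y_3)=(1,2,2).$$

In terms of $a=(a_1,a_2,a_3)^{\mathrm T}\in[0,1]^3$, the objective is $\sum_ia_i-\frac12a^{\mathrm T}Ga$ and the vector of margins is $Ga$, where

$$G=\begin{pmatrix}2&-4&-4\\-4&10&6\\-4&6&10\end{pmatrix}.$$

The four training problems have the following solutions. The margin of the deleted sample is in bold.

| Training set | $a$ | $Ga$ |
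|---|---|---|
| $T$ | $(1,\ 5/16,\ 5/16)$ | $(-1/2,\ 1,\ 1)$ |
| $T^1$ | $(0,\ 1/16,\ 1/16)$ | $(\mathbf{-1/2},\ 1,\ 1)$ |
| $T^2$ | $(1,\ 0,\ 1/2)$ | $(0,\ \mathbf{-1},\ 1)$ |
| $T^3$ | $(1,\ 1/2,\ 0)$ | $(0,\ 1,\ \mathbf{-1})$ |

In each row, every retained sample either has margin $1$, or has $a_i=C$ and margin below $1$. Hence (6) holds. The solutions are unique, because the objective is strictly concave in every direction except $(4,1,1)$, along which it strictly increases.

All three deleted samples are misclassified, so $R_{\mathrm{LOO}}(T)=1$. Here $SV=\{2,3\}$ and $SV^C=\{1\}$. With the sum in (8) restricted to $SV\setminus\{t\}$, both test quantities equal $6\cdot\frac5{16}=\frac{15}8>0$. The printed bound is therefore $1/3$, which is less than the LOO error. With the full sum, $Q_2=Q_3=\frac{15}8-4<0$, and the bound is $1$.

**Example 2. (The bound $|E|/l$ can be strictly smaller)** Take $k=l=3$, $C=1$ and $y_i=i$. Let $K_{ii}=19$ and $K_{ij}=-3$ for $i\ne j$. This matrix has eigenvalues $22,22,13$, so it is the Gram matrix of three points of $R^3$.

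Let $\alpha_i$ have $1/33$ in position $i$ and $-1/66$ in the other two positions. Then $\sum_i\alpha_i=0$, so

$$F(x_i)=22\alpha_i,\qquad F(x_i)+e_i=\tfrac23(1,1,1)^{\mathrm T},$$

and (6) holds. Every $t$ belongs to $SV$, and

$$\rho_t=1,\qquad \sqrt2\,K_{tt}\|\alpha_t\|=\sqrt{\frac{1083}{1089}}<1,\qquad Q_t=1-\frac{133}{132}<0.$$

The Zhao-Yang bound equals $1$, whereas $E=\emptyset$ certifies that $R_{\mathrm{LOO}}(T)=0$.

## 5 Conclusions

The Zhao-Yang bound, with its range of summation corrected, follows from the single optimality condition (6). Applied at the retained samples, this condition limits the change in the scores. Applied at the deleted sample, it turns that limit into the test $Q_t<0$. The proof holds for every kernel, every $C>0$ and any number of classes. It needs no uniqueness of the dual solutions and no assumption that the support vectors stay the same after a deletion. It also gives the sharper test $\rho_t<\sqrt2\,K_{tt}\|\alpha_t\|$, which still requires only one training run.
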